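\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Prob}{\operatorname{Prob}}
\renewcommand{\Re}{\operatorname{Re}}

\title[Random Newton's method on projective manifolds]{Random Newton's method converges globally on projective manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that Newton's method for polynomial systems becomes globally convergent, in every dimension, when it is run on complex projective space with suitable complex step sizes. In the following statements, $F$ is a system of $n$ homogeneous polynomials in $n+1$ complex variables, and $v(x)$ is its Newton vector for the Fubini--Study metric.

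{\bf Theorem.} Assume that the zeros of $F$ are non-degenerate, and let $\lambda_k$ be independent and uniform in the disc $|\lambda-1|<1$. From every initial point where $v$ is defined, the sequence $x_{k+1}=\exp_{x_k}(\lambda_kv(x_k))$ converges almost surely to a zero of $F$.

{\bf Theorem.} Assume moreover that the degrees are equal. Then the undamped Newton's method, applied in a new random affine chart at each step, converges almost surely and quadratically to a zero of $F$.

{\bf Theorem.} For every $F$ with equal degrees and every initial point, Newton's method with a backtracking search along three complex multiples of the Newton direction satisfies $\|F(x_k)\|\leq 30k^{-1/2}\max_{\|x\|=1}\|F(x)\|$, whatever the dimension, the degree and the conditioning.

The first theorem is a version in several variables of a theorem of Sumi. We show that it is false for the flat metric on $\C^2$. The method applies to sections of Griffiths positive vector bundles on compact K\"ahler manifolds. As an application, we obtain a version of the Rayleigh quotient iteration whose residuals tend to $0$ for every complex matrix and every initial vector.
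\end{abstract}

\maketitle

\subsection{Introduction}

Newton's method is the basic tool for solving a system of equations $F=0$. A step costs one linear solve, and the convergence near a non-degenerate zero is quadratic. Far from the zeros there is no guarantee. The usual remedy is to keep the direction and change the step size:
\begin{equation}\label{EqFlat}
x_{k+1}=x_k-\lambda_k\,DF(x_k)^{-1}F(x_k).
\end{equation}
Here is a short account of what is known about global convergence.

- For complex polynomials in one variable of degree at least $4$, McMullen \cite{mcmullen} proved that no iteration which is rational in the point and in the coefficients converges for generic data. Sumi \cite{sumi} discovered that randomness removes this obstruction. If the $\lambda_k$ are independent and uniform in a disc $|\lambda-1|\leq r$ with $1/2<r<1$, then for every polynomial and every non-critical initial point, (\ref{EqFlat}) converges almost surely to a root. His proof rests on complex dynamics in one variable.

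- In several variables, the standard theorems on line search assume that $DF$ is invertible on a sublevel set of $\|F\|$. Without this assumption, the iterates can stall at a singular Jacobian, as in Powell's example \cite{powell}. For complex polynomial systems, Hirsch and Smale \cite{hirsch-smale} and Shub and Smale \cite{shub-smale} obtained convergence for generic data by means of carefully controlled short steps.

- Homotopy methods solve polynomial systems in average polynomial time \cite{beltran-pardo, burgisser-cucker, lairez}. They start from a special pair consisting of a system and one of its zeros, and their cost is governed by condition numbers along a path of systems.

Our starting point is the paper \cite{truong} by Truong on optimisation on Riemannian manifolds. It argues that a Euclidean problem may be easier when it is treated as a Riemannian one, and it expects good behaviour on compact manifolds in particular. Among the algorithms tested there, on eigenvalue problems on spheres, is a Riemannian Random Newton's method, whose step size is drawn from the interval $(0,2)$. No theorem is given for this method. Question 6 of \cite{truong} asks for a modification of Newton's method which is at once fast, convergent, cheap, and able to avoid saddle points.

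In this paper we prove that Riemannian Random Newton's method is globally convergent for complex polynomial systems, once the interval $(0,2)$ is replaced by the disc of which it is a diameter. We also give two relatives of this method which converge quadratically. For the cost functions $\|F\|^2$, these have all the properties requested in Question 6, and they reach global minima.

Here are the special cases which are simplest to state. Let $F=(F_1,\ldots,F_n)$ consist of homogeneous polynomials on $\C^{n+1}$ of positive degrees $d_1,\ldots,d_n$. We represent points of the complex projective space $\PP^n$ by unit vectors $x$, and tangent vectors by elements of $x^\perp$. If $DF(x)|_{x^\perp}$ is invertible, the Newton vector \cite{shub} is
$$v(x)=-(DF(x)|_{x^\perp})^{-1}F(x).$$
A zero at which $DF(x)|_{x^\perp}$ is invertible is called non-degenerate. For example, if a system on $\C^n$ has $d_1\cdots d_n$ distinct isolated solutions, then the zeros of its homogenisation are exactly these solutions, and they are non-degenerate.

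\begin{theorem}\label{TheoremA}
Assume that all zeros of $F$ in $\PP^n$ are non-degenerate. Let $\lambda_0,\lambda_1,\ldots$ be independent and uniform in the disc $|\lambda-1|<1$, and let $\exp$ be the exponential map of the Fubini--Study metric. For {\bf every} $x_0$ at which $v$ is defined, the sequence $x_{k+1}=\exp_{x_k}(\lambda_kv(x_k))$ is almost surely well defined and converges to a zero of $F$.
\end{theorem}

With the flat metric, the same formula is (\ref{EqFlat}), and the statement is false. Proposition \ref{PropositionFlat} gives two equations of degree $7$, with $49$ non-degenerate solutions, for which Sumi's method diverges from an open subset of $\C^2$ whatever the random choices are. The next result shows that one can also randomise the hyperplane at infinity, and leave the step size equal to $1$.

\begin{theorem}\label{TheoremB}
Assume that $d_1=\cdots=d_n\geq2$ and that all zeros of $F$ are non-degenerate. At each step, draw a uniformly random hyperplane of $\PP^n$, and perform one classical Newton step in the complementary affine chart. For every $x_0$ with $\operatorname{rank}DF(x_0)=n$, the sequence converges almost surely to a zero of $F$, and $\limsup_k 2^{-k}\log\|F(x_k)\|<0$.
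\end{theorem}

The maps used in Theorem \ref{TheoremB} are independent, identically distributed, and rational over $\C$ in the point and in the coefficients, as in the setting of McMullen and Sumi. We give a rational version for unequal degrees as well.

If one is willing to compare values of $\|F\|$, then the randomness and all assumptions on $F$ and $x_0$ can be dropped. Put $d=\min d_i$ and $D=\max d_i$.

\begin{theorem}\label{TheoremC}
For {\bf every} $F$ and {\bf every} $x_0\in\PP^n$, the Complex Backtracking Newton's method of Subsection \ref{SubsectionAlgorithms} satisfies
$$\|F(x_k)\|\leq \frac{30\,(D/d)^{3/2}}{\sqrt{k}}\,\max_{\|x\|=1}\|F(x)\|\qquad(k\geq1).$$
If $F$ has finitely many zeros, then $\{x_k\}$ converges to one of them. If the zeros are non-degenerate, then the rate of convergence is quadratic.
\end{theorem}

The three theorems have a common source. Along a Newton direction $e$, the derivative of $F$ is a multiple of $F(x)$. This is still true at a singular Jacobian, where $e$ is a kernel vector. Hence $F(x+te)=(1-at)F(x)+t^2q+O(|t|^3)$ for some $a\geq0$. A good choice of the argument of $t$ makes the term $t^2q$ harmless. Returning to the unit sphere then divides $\|F\|^2$ by at least $(1+|t|^2\|e\|^2)^d$. This last gain comes from curvature, and it persists when the Jacobian degenerates.

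Theorems \ref{TheoremA} and \ref{TheoremB} are contained in Theorem \ref{TheoremRandom}, and Theorem \ref{TheoremC} in Theorem \ref{TheoremBacktracking}. Subsection \ref{SubsectionPreliminaries} contains the geometric estimates, Subsection \ref{SubsectionAlgorithms} the algorithms, and Subsection \ref{SubsectionMain} the general theorems with their proofs. These are followed by examples, an application to eigenvectors, and open questions.

{\bf Remarks.} Several ingredients are classical. The fact that $\log\|s\|^2$, for a section $s$ of a positive bundle, is strictly superharmonic in the directions where $\nabla s$ is parallel to $s$ underlies the Morse-theoretic arguments of Bott \cite{bott} and Griffiths \cite{griffiths}. What we add is that these are the directions which Newton's method computes, together with a descent estimate that is uniform up to the singular Jacobians. Choosing the argument of a complex step goes back to Argand's proof of the fundamental theorem of algebra. A single random chart is commonly used in homotopy methods \cite{morgan}. Huynh and Engquist \cite{huynh-engquist} prove almost sure convergence of another randomised Newton's method, on a torus, by considering repeated entrances into a neighbourhood of the solution. The last step in the proof of Theorem \ref{TheoremRandom} is of the same kind. One can also minimise $\|F\|^2$ by methods which use the spectrum of its Hessian, see \cite{truong2, montanari-subag}. The methods below use only first derivatives of $F$.

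{\bf Remarks.} We do not answer Question 6 of \cite{truong} for general real cost functions. For the random methods we prove exponential tails for the waiting time, but no polynomial bound on its mean. For $n=1$, Theorem \ref{TheoremA} does not contain Sumi's theorem, which allows multiple roots and smaller discs.

\subsection{Preliminaries on K\"ahler geometry}\label{SubsectionPreliminaries}

Throughout, $X$ is a compact K\"ahler manifold of complex dimension $n$, and $s$ is a holomorphic section of a Hermitian holomorphic vector bundle $E$ of rank $n$. We denote by $\nabla$ the Chern connection and by $\Theta$ its curvature. Each $T_xX$ is a complex vector space, and the map $\nabla s(x):u\mapsto\nabla_us$ from $T_xX$ to $E_x$ is complex linear. A zero of $s$ is non-degenerate if this map is invertible there.

Write $u=u'+u''$ for the decomposition of a tangent vector into types $(1,0)$ and $(0,1)$. The bundle $E$ is Griffiths positive \cite{griffiths} if the Hermitian endomorphism $\Theta(u',u'')$ is positive definite for all $u\neq0$. Examples are the tangent bundle of $\PP^n$ and direct sums of positive line bundles. The latter cover polynomial systems on any smooth projective variety.

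A retraction is a smooth map $R:TX\to X$ with $R_x(0)=x$ and $DR_x(0)=Id$. It is of second order if the curves $\tau\mapsto R_x(\tau u)$ have zero covariant acceleration at $\tau=0$, as is the case for $\exp$. By compactness, $d_X(x,R_x(u))\leq C\|u\|$ for $\|u\|\leq1$. The geometry enters our proofs through the following property.

{\bf Definition (Admissible pair).} Let $0<\theta\leq1$. The pair $(s,R)$ is $\theta$-admissible if $\|s\|\leq1$ on $X$, and the following holds for every $x\in X$ and every unit vector $e\in T_xX$. We have $\|\nabla_es\|\leq2$, and there are $q,h(t)\in E_x$ with $\|q\|\leq2$ and $\|h(t)\|\leq2|t|^3$ such that
\begin{equation}\label{EqAdmissible}
\|s(R_x(te))\|^2\leq\frac{\|s(x)+t\nabla_es+t^2q+h(t)\|^2}{1+\theta|t|^2}\qquad(t\in\C,\ |t|\leq1/2).
\end{equation}

In particular, an admissible pair satisfies
\begin{equation}\label{EqTaylor}
\|s(R_x(u))\|\leq\|s(x)+\nabla_us\|+3\|u\|^2\qquad(\|u\|\leq1/2).
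\end{equation}

\begin{proposition}\label{PropositionKahler}
Let $E$ be Griffiths positive and let $R$ be of second order. After multiplying $s$ and the metric of $X$ by positive constants, $(s,R)$ is $\theta$-admissible for some $\theta$.
\end{proposition}

\begin{proof}
Scale $s$ so that $\|s\|\leq1$. Let $u=te$ with $\|e\|=1$ and $|t|\leq1$. Let $g(\tau)\in E_x$ be the parallel transport of $s(R_x(\tau u))$ back along the curve $\tau\mapsto R_x(\tau u)$. Then $g'(0)=\nabla_us$, and $g''(0)=\nabla^2s(u,u)$ because $R$ is of second order. By compactness, $\|g'''\|\leq C|t|^3$ on $[0,1]$.

The form $\nabla s$ has type $(1,0)$, and the Levi-Civita connection preserves types. Hence $\nabla^2s(\cdot,u'')=0$. The Ricci identity then gives $\nabla^2s(u'',u')=-\Theta(u',u'')s$. Put $q=\frac12\nabla^2s(e',e')$ and $B=\frac12\Theta(e',e'')$. For small $t$, uniformly in $x$ and $e$, we obtain
\begin{align*}
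g(1)&=s(x)+t\nabla_es+t^2q-|t|^2Bs(x)+O(|t|^3)\\
&=(Id-|t|^2B)\big(s(x)+t\nabla_es+t^2q+O(|t|^3)\big).
\end{align*}
The eigenvalues of $B$ lie in a fixed interval $[b_1,b_2]$ with $b_1>0$. So, for small $t$, we have $\|Id-|t|^2B\|^2\leq(1+b_1|t|^2)^{-1}$. Also $\|g(1)\|=\|s(R_x(te))\|$. Multiplying the metric by $K^2$ amounts to replacing $t$ by $t/K$ in these estimates. For large $K$ we get (\ref{EqAdmissible}) with the required bounds and with $\theta=b_1/K^2$.
\end{proof}

A system $F$ is a section of the Griffiths positive bundle $\mathcal{O}(d_1)\oplus\cdots\oplus\mathcal{O}(d_n)$ on $\PP^n$. In terms of a unit representative $x$, we have $s(x)=F(x)$ and $\nabla_us=DF(x)u$ for $u\in x^\perp$. In this case $\theta$ is explicit.

\begin{proposition}\label{PropositionPolynomial}
Scale $F$ so that $\max_{\|x\|=1}\|F(x)\|=1$. Take as the length of a tangent vector $u\in x^\perp$ its Euclidean length multiplied by $\sqrt D$, and let $R_x(u)=[x+u]$. Then $(F,R)$ is $(d/D)$-admissible.
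\end{proposition}

\begin{proof}
For a unit tangent vector $e$, write $F(x+te)=\sum_jp_jt^j$. The squared Euclidean length of $x+te$ is $1+|t|^2/D$. Thus $\|F(x+te)\|^2\leq(1+1/D)^D<3$ for $|t|=1$, and Parseval's identity gives $\sum\|p_j\|^2\leq3$. Hence $\nabla_es=p_1$ and $q=p_2$ have norm at most $2$. For $|t|\leq1/2$, the Cauchy--Schwarz inequality bounds the norm of $h(t)=\sum_{j\geq3}p_jt^j$ by $\sqrt3|t|^3(1-|t|^2)^{-1/2}\leq2|t|^3$. Finally, by Bernoulli's inequality,
\[
\|s(R_x(te))\|^2=\sum_i\frac{|F_i(x+te)|^2}{(1+|t|^2/D)^{d_i}}\leq\frac{\|F(x+te)\|^2}{1+(d/D)|t|^2}.\qedhere
\]
\end{proof}

Let $\sigma(x)$ be the smallest singular value of $\nabla s(x)$, and put
$$\delta=\min\Big\{1,\ \min_{x\in X}\max\{\|s(x)\|,\sigma(x)\}\Big\}.$$
By compactness, $\delta>0$ exactly when all zeros of $s$ are non-degenerate. If $\|s(x)\|<\delta$, then $\sigma(x)\geq\delta$.

\subsection{Random and Backtracking Newton's methods on K\"ahler manifolds}\label{SubsectionAlgorithms}

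From now on $(s,R)$ is $\theta$-admissible. In all the algorithms, the sequence is constant once it hits a zero of $s$.

{\bf Definition (Newton pair).} Let $s(x)\neq0$. A Newton pair at $x$ consists of a unit vector $e\in T_xX$ and a number $a\geq0$ such that
$$\nabla_es=-a\,s(x).$$

Such a pair always exists. If $\nabla s(x)$ is invertible and $v=-\nabla s(x)^{-1}s(x)$, then the only Newton pair is $e=v/\|v\|$, $a=1/\|v\|$. Otherwise we can take $e$ in the kernel and $a=0$, with the convention $1/a=\infty$. In all cases
\begin{equation}\label{EqA}
a\|s(x)\|=\|\nabla_es\|\leq2.
\end{equation}

{\bf Definition (Riemannian Random Newton's method).} Fix $0<r<\infty$ and a Borel choice of Newton pairs. Let $(e,a)$ be the pair at $x_k$. Draw $\lambda_k$ uniformly from the disc $|\lambda-1|<1$, independently of the past, and put
$$x_{k+1}=R_{x_k}\big(\lambda_k\min\{1/a,r\}\,e\big).$$
Every $x_0\in X$ is allowed. We also permit $r=\infty$ when $X=\PP^n$ with a multiple of the Fubini--Study metric, $R=\exp$, and the metric of $E$ is real analytic. In that case, $x_0$ is allowed if $\nabla s(x_0)$ is invertible.

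\begin{example}
With $r=\infty$ this is the method of Theorem \ref{TheoremA}. A finite $r$ shortens long steps, in the way that the radius of a strong local retraction does in \cite{truong}. The rescalings in Proposition \ref{PropositionKahler} affect the method only through the value of $r$. So it can be run without knowing them or $\theta$.
\end{example}

{\bf Definition (Random chart Newton's method).} Let the setting be as in Proposition \ref{PropositionPolynomial}. A point $x_0$ is allowed if $\operatorname{rank}DF(x_0)=n$. At $x=x_k$, draw two new linear forms $\ell,m$ on $\C^{n+1}$ with independent standard complex Gaussian coefficients. Solve
$$DF(x)v=-F(x),\qquad\ell(v)=0,$$
and put $x_{k+1}=[x+\lambda v]$. Here $\lambda=1$ if $d=D\geq2$, and $\lambda=m(x)/m(x+v)$ otherwise.

\begin{example}
The vector $v$ is the classical Newton step for the restriction of $F$ to the affine hyperplane $\{y:\ell(y)=\ell(x)\}$. Thus for $d=D\geq2$ we get the method of Theorem \ref{TheoremB}.
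\end{example}

{\bf Definition (Complex Backtracking Newton's method).} Let $x_0\in X$ be arbitrary, and let $(e,a)$ be any Newton pair at $x_k$. Put
$$\rho^*=\min\Big\{\frac1a,\ \frac12\Big(\frac{\|s(x_k)\|}{\|s(x_0)\|}\Big)^{1/2}\Big\},\qquad \Omega=\Big\{1,\ \frac{1+i\sqrt3}{2},\ \frac{1-i\sqrt3}{2}\Big\}.$$
Let $\rho$ be the first of the numbers $\rho^*,\rho^*/2,\rho^*/4,\ldots$ for which
\begin{equation}\label{EqArmijo}
\min_{\omega\in\Omega}\|s(R_{x_k}(\rho\omega e))\|^2\leq\Big(1-\frac{a\rho}2-\frac{\theta\rho^2}2\Big)\|s(x_k)\|^2.
\end{equation}
Then $x_{k+1}=R_{x_k}(\rho\omega e)$, where $\omega$ attains the minimum.

\begin{example}
Condition (\ref{EqArmijo}) is Armijo's condition for the function $\|s\|^2$, with an additional curvature term. The method is unchanged when $s$ is multiplied by a positive constant. In the setting of Proposition \ref{PropositionPolynomial}, which is the one meant in Theorem \ref{TheoremC}, its parameters therefore depend only on the degrees.
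\end{example}

\subsection{Main results and proofs}\label{SubsectionMain}

We begin with three preparatory lemmas. The first one is the descent estimate on which everything else rests. It allows $a=0$.

\begin{lemma}\label{LemmaKey}
Let $0<\theta\leq1$, $a\geq0$, $t\in\C$ and $\rho=|t|$. Let $p,q,h$ be vectors in a Hermitian space with $0<\|p\|\leq1$, $a\|p\|\leq2$, $\|q\|\leq2$ and $\|h\|\leq2\rho^3$. Assume that
$$\rho\leq\theta\|p\|/10,\qquad\Re t\geq\rho/2,\qquad\Re\langle t^2q,p\rangle\leq0.$$
Then
$$\frac{\|(1-at)p+t^2q+h\|^2}{1+\theta\rho^2}\leq\Big(1-\frac{a\rho}2-\frac{\theta\rho^2}2\Big)\|p\|^2.$$
\end{lemma}

\begin{proof}
Put $\epsilon=\|p\|$. We have $\rho\leq1/10$ and $a\rho\leq1/5$. Hence
$$|1-at|^2\leq1-a\rho+a^2\rho^2\leq1-0.8\,a\rho\leq1.$$
The other terms in the expansion of the numerator satisfy
\begin{align*}
2\Re\langle t^2q,(1-at)p\rangle&\leq4a\rho^3\epsilon\leq0.04\,a\rho\,\epsilon^2,\\
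2\Re\langle h,(1-at)p\rangle&\leq4\rho^3\epsilon\leq0.4\,\theta\rho^2\epsilon^2,\\
\|t^2q+h\|^2&\leq5\rho^4\leq0.05\,\theta\rho^2\epsilon^2.
\end{align*}
So the left hand side of the claimed inequality, divided by $\epsilon^2$, is at most
$$\frac{1-0.76\,a\rho+0.45\,\theta\rho^2}{1+\theta\rho^2}=1-\frac{0.76\,a\rho+0.55\,\theta\rho^2}{1+\theta\rho^2}.$$
It remains to note that $1+\theta\rho^2\leq1.01$.
\end{proof}

The next lemma says that the good step sizes fill a set of definite size, even when the direction is only close to a Newton direction.

\begin{lemma}\label{LemmaSector}
Let $0<\epsilon\leq1$, $0<\rho\leq\theta\epsilon/10$ and $\eta=\theta\rho^2\epsilon/32$. Assume that $\|s(x)\|\geq\epsilon$, and that the unit vector $e\in T_xX$ satisfies $\|\nabla_es+as(x)\|\leq\eta$ for some $a\geq0$. Then there is a set $\Phi\subset[-\pi/3,\pi/3]$ of measure at least $\pi/6$ such that
$$\|s(R_x(te))\|\leq\|s(x)\|-\eta$$
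for all $t$ in $G=\{t:\ \rho/2\leq|t|\leq\rho,\ \arg t\in\Phi\}$. The area of $G$ is at least $\pi\rho^2/16$.
\end{lemma}

\begin{proof}
We may choose $a\geq0$ to minimise $\|\nabla_es+as(x)\|$. Then $-as(x)$ is the projection of $\nabla_es$ onto a ray, so $a\|s(x)\|\leq2$.

Let $q$ be as in (\ref{EqAdmissible}), and let $\Phi$ consist of the values of $\arg t$ in $[-\pi/3,\pi/3]$ for which $\Re\langle t^2q,s(x)\rangle\leq0$. The argument of $t^2$ runs over an arc of length $4\pi/3$, and the inequality holds on a half circle at least. These two arcs overlap in measure at least $\pi/3$. So $\Phi$ has measure at least $\pi/6$, which also gives the bound on the area.

For $t\in G$, we use (\ref{EqAdmissible}), the triangle inequality and Lemma \ref{LemmaKey} to get
\[
\|s(R_x(te))\|\leq(1-\theta\rho^2/8)^{1/2}\|s(x)\|+|t|\eta\leq\|s(x)\|-2\eta+\eta.\qedhere
\]
\end{proof}

We write $\Prob_x$ for the law of a random method started at $x_0=x$.

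\begin{lemma}\label{LemmaOneStep}
Consider either of the two random methods.

1) If $x_0$ is allowed, then almost surely $x_1$ is defined and allowed.

2) For every $0<\epsilon\leq1$ there are $p,\eta>0$ such that, for all allowed $x$ with $\|s(x)\|\geq\epsilon$,
$$\Prob_x\big(\|s(x_1)\|\leq\|s(x)\|-\eta\big)\geq p.$$
\end{lemma}

\begin{proof}
We may assume that $s(x)\neq0$. In each case we write $x_1=R_x(te)$. For part 2), it suffices to bound from below the probability of reaching a point $R_x(te)$ with $t$ in the set $G$ of Lemma \ref{LemmaSector}.

\underline{Case 1: Riemannian Random Newton's method with $r<\infty$.} Part 1) is trivial. Put $\rho=\min\{\theta\epsilon/10,r\}$ and $b=\min\{1/a,r\}$. By (\ref{EqA}), $\rho\leq b\leq r$. The number $t$ is uniform in the disc $|t-b|\leq b$. This disc contains the sector
$$S_b=\{t:\ |t|\leq b,\ |\arg t|\leq\pi/3\},$$
which contains $G$. So we can take $p=\rho^2/(16r^2)$.

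\underline{Case 2: the same method with $r=\infty$.} The function $|\det\nabla s|^2$ is real analytic on $\PP^n$. Its composition with $t\mapsto\exp_x(te)$ is real analytic on $\C$ and non-zero at $t=0$, so it vanishes only on a null set. This proves 1).

All geodesics of $\PP^n$ are closed, of the same length $L$. Put $\rho=\min\{\theta\epsilon/10,L\}$ and $b=1/a\geq\rho$. If $b\leq4L$, then as in Case 1 the probability that $t\in G$ is at least $\rho^2/(256L^2)$.

If $b>4L$, put $J=\lfloor b/L\rfloor-1\geq b/(2L)$. For $1\leq j\leq J$, the sets
$$G_j=\{(|t|+jL)\,t/|t|:\ t\in G\}$$
are disjoint and lie in $S_b$. They have the same image as $G$ under $t\mapsto\exp_x(te)$. The area of $G_j$ is at least $(\pi/6)(\rho/2)jL$. Therefore $t$ falls in their union with probability at least
$$\frac{\pi\rho L}{12}\cdot\frac{J^2}2\cdot\frac1{\pi b^2}\geq\frac\rho{96L}.$$

\underline{Case 3: Random chart Newton's method.} Put $\rho=\theta\epsilon/10$. Almost surely $\ell(x)m(x)\neq0$ and $\ell$ does not vanish on the line $\ker DF(x)$, so that $v$ exists and is unique. Let $\ell'$ and $m'$ be the restrictions of $\ell/\ell(x)$ and $m/m(x)$ to $T_x\PP^n=x^\perp$. By unitary invariance, the laws of $\|\ell'\|$ and $\|m'\|$ do not depend on $x$. For a fixed unit tangent vector $e$, each of $\ell'(e)$ and $m'(e)$ is a quotient of two independent complex Gaussians. It has a positive continuous density on $\C$, which depends on neither $x$ nor $e$.

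Assume first that $d=D\geq2$, and let $(e,a)$ be a Newton pair at $x$. By Euler's identity, the solutions of $DF(x)v=-F(x)$ are
$$v=-x/d+z(e+ax/d),\qquad z\in\C.$$
The condition $\ell(v)=0$ gives $z=1/(a+d\,\ell'(e))$. It follows that
$$x_1=[x+te],\qquad t=\frac1{a+(d-1)\ell'(e)}.$$
Since $0\leq a\leq2/\epsilon$, the density of $t$ has a positive lower bound on the annulus $\rho/2\leq|t|\leq\rho$, uniformly in $x$. This proves 2).

For arbitrary degrees, the condition $\ell(v)=0$ means that $v=w-\ell'(w)x$ with $w\in x^\perp$, and $w\neq0$ because $F(x)\neq0$. Put $\Delta=\operatorname{diag}(d_1,\ldots,d_n)$. Euler's identity and a direct computation give
\begin{equation}\label{EqChart}
\nabla_ws=-s(x)+\ell'(w)\Delta s(x),\qquad x_1=R_x\Big(\frac w{1+\gamma}\Big).
\end{equation}
Here $\gamma=-\ell'(w)$ if $\lambda=1$, and $\gamma=m'(w)-2\ell'(w)$ if $\lambda=m(x)/m(x+v)$.

In the latter case put $e=w/\|w\|$ and $a=1/\|w\|$. These depend on $\ell$ but not on $m$, and
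$$t=\frac{1}{a-2\ell'(e)+m'(e)}.$$
The event $\|\ell'\|\leq\eta/D$ has a positive probability which is independent of $x$. On this event $\|\nabla_es+as(x)\|\leq\eta$, so Lemma \ref{LemmaSector} applies, and $a\leq3/\epsilon$. Conditionally on such an $\ell$, the density of $t$ again has a uniform positive lower bound on the annulus. This proves 2).

In both situations $t$ has a density, conditionally on $e$. The line $\{[x+te]\}$ passes through $x$, so it meets the algebraic set $\{\operatorname{rank}DF<n\}$ in finitely many points. This proves 1).
\end{proof}

We can now prove the main result on the random methods.

\begin{theorem}\label{TheoremRandom}
Let $(s,R)$ be $\theta$-admissible. Let $\{x_k\}$ be constructed by Riemannian Random Newton's method or by Random chart Newton's method, from any allowed initial point.

1) For every $\epsilon>0$ there are $C,c>0$, independent of $x_0$, such that
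$$\Prob\Big(\min_{j\leq k}\|s(x_j)\|>\epsilon\Big)\leq C\exp(-ck).$$
For Riemannian Random Newton's method with $r<\infty$, the constants depend only on $\epsilon$, $\theta$ and $r$.

2) If all zeros of $s$ are non-degenerate, then almost surely $\{x_k\}$ converges to a zero of $s$.

3) In the setting of part 2), almost surely $\|s(x_k)\|=O((3/4)^k)$ for Riemannian Random Newton's method, and $\limsup_k2^{-k}\log\|s(x_k)\|<0$ for Random chart Newton's method.
\end{theorem}

\begin{proof}
1) We may assume that $\epsilon\leq1$. Take $p,\eta$ from Lemma \ref{LemmaOneStep}, and put $K=\lceil1/\eta\rceil$. Recall that $\|s\|\leq1$. From any allowed point, the sequence therefore enters $\{\|s\|\leq\epsilon\}$ within $K$ steps with probability at least $p^K$. By the Markov property, it fails to do so during $jK$ steps with probability at most $(1-p^K)^j$. The last assertion follows from the values of $p$ and $\eta$ in Case 1 of that lemma.

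2) and 3) Let $Z$ be the event that the sequence converges to a zero at the rate stated in 3). This event is not affected by deleting finitely many terms.

{\bf Claim.} There is $\epsilon_1>0$ such that $\Prob_x(Z)\geq1/2$ whenever $\|s(x)\|\leq\epsilon_1$.

Assume the Claim. By part 1) and the strong Markov property, $\Prob_x(Z)\geq1/2$ for every allowed $x$. Hence $\Prob(Z\,|\,x_0,\ldots,x_k)\geq1/2$ for all $k$. By L\'evy's zero-one law, these conditional probabilities converge almost surely to the indicator function of $Z$. Thus $Z$ has probability $1$.

We prove the Claim first for Riemannian Random Newton's method. Put $\epsilon_*=\min\{r\delta,\delta^2/144\}$. If $\|s(x_k)\|\leq\epsilon_*$, then the Newton vector $v$ at $x_k$ exists, and $\|v\|\leq\|s(x_k)\|/\delta\leq\min\{r,1/4\}$. The step is then $\lambda_kv$, and (\ref{EqTaylor}) gives
$$\|s(x_{k+1})\|\leq|1-\lambda_k|\,\|s(x_k)\|+12\|v\|^2\leq\Big(|1-\lambda_k|+\frac1{12}\Big)\|s(x_k)\|.$$
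The mean of $|1-\lambda_k|$ is $2/3$. So
$$M_k=\prod_{j<k}\frac43\Big(|1-\lambda_j|+\frac1{12}\Big)$$
is a non-negative martingale of mean $1$. By the maximal inequality, $\sup_kM_k\leq2$ with probability at least $1/2$. Let $\|s(x_0)\|\leq\epsilon_1=\epsilon_*/2$. On this event, induction gives
$$\|s(x_k)\|\leq(3/4)^kM_k\|s(x_0)\|\leq(3/4)^k\epsilon_*$$
for all $k$. The lengths of the steps are then summable, so $Z$ occurs.

Now consider Random chart Newton's method. Put $\Lambda=1+\|\ell'\|+\|m'\|$ and $\epsilon=\|s(x)\|$. Assume that $C\Lambda\epsilon\leq1$, where $C\geq1$ is a sufficiently large constant depending on $D$ and $\delta$. By (\ref{EqChart}), $\delta\|w\|\leq\epsilon+D\Lambda\epsilon\|w\|$, and hence $\|w\|\leq2\epsilon/\delta$. Also $|\gamma|\leq2\Lambda\|w\|\leq1/2$. So the step $u=w/(1+\gamma)$ satisfies
$$\|u\|\leq2\|w\|\leq4\epsilon/\delta\leq1/2,\qquad\|u-w\|\leq4\Lambda\|w\|^2.$$
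From (\ref{EqTaylor}) and (\ref{EqChart}) we obtain
\begin{equation}\label{EqQuadratic}
\|s(x_1)\|\leq D\Lambda\epsilon\|w\|+8\Lambda\|w\|^2+12\|w\|^2\leq C\Lambda\epsilon^2.
\end{equation}

The values $\Lambda_0,\Lambda_1,\ldots$ of $\Lambda$ along the sequence are independent, with a common law which does not depend on $x_0$. Moreover $\log\Lambda_k$ has finite mean, since the logarithm of the norm of a standard Gaussian vector is integrable. Therefore
$$S=\sum_{k\geq0}2^{-k}\log(C\Lambda_k)$$
is almost surely finite. Choose $\epsilon_1$ so that $\log\epsilon_1+S\leq-1$ with probability at least $1/2$. On this event, if $\|s(x_0)\|\leq\epsilon_1$, then
$$2^{-k}\log\|s(x_k)\|\leq\log\epsilon_1+\sum_{j<k}2^{-j}\log(C\Lambda_j)$$
for all $k$. Indeed, the inequality for $k$ implies that $C\Lambda_k\|s(x_k)\|\leq1$, and then (\ref{EqQuadratic}) gives the inequality for $k+1$. Thus $\|s(x_k)\|\leq\exp(-2^k)$. The lengths of the steps are again summable, so $Z$ occurs.
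\end{proof}

The last result of this subsection concerns the deterministic method.

\begin{theorem}\label{TheoremBacktracking}
Let $(s,R)$ be $\theta$-admissible. Let $\{x_k\}$ be constructed by Complex Backtracking Newton's method from any $x_0\in X$, and put $\epsilon_k=\|s(x_k)\|$.

1) At step $k$, at most $1+\log_2(10/(\theta\epsilon_k))$ values of $\rho$ are tested.

2) For all $k\geq1$, we have $\epsilon_k\leq30\,\theta^{-3/2}k^{-1/2}$.

3) The cluster points of $\{x_k\}$ form a connected set of zeros of $s$. If $s$ has finitely many zeros, then $\{x_k\}$ converges.

4) If all zeros are non-degenerate, then there is $k_0\leq1000\,\theta^{-3}\delta^{-2}$ such that for all $k\geq k_0$,
$$\epsilon_{k+1}\leq3\epsilon_k^2/\delta^2\qquad\text{and}\qquad\epsilon_k\leq2^{-2^{k-k_0}}.$$
\end{theorem}

\begin{proof}
We only need to consider steps with $\epsilon_k>0$.

1) The squares of the three elements of $\Omega$ add up to $0$. So one of these elements satisfies $\Re\langle\omega^2q,s(x_k)\rangle\leq0$. All of them satisfy $\Re\omega\geq1/2$. By (\ref{EqAdmissible}), (\ref{EqA}) and Lemma \ref{LemmaKey}, condition (\ref{EqArmijo}) holds for every $\rho\leq\theta\epsilon_k/10$.

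In particular the search terminates, and $\{\epsilon_k\}$ decreases. From $\epsilon_k\leq\epsilon_0\leq1$ and (\ref{EqA}) we get $\epsilon_k/2\leq\rho^*\leq1/2$. Hence the accepted value satisfies $\rho\geq\theta\epsilon_k/20$, which proves 1).

2) Inserting this lower bound in (\ref{EqArmijo}), and using $a\epsilon_k=\|\nabla_es\|\geq\sigma(x_k)$, we obtain
\begin{equation}\label{EqDecrease}
\epsilon_{k+1}^2\leq\Big(1-\frac{\theta\sigma(x_k)}{40}-\frac{\theta^3\epsilon_k^2}{800}\Big)\epsilon_k^2.
\end{equation}
It follows that $\epsilon_{k+1}^{-2}\geq\epsilon_k^{-2}+\theta^3/800$, and hence $\epsilon_k^2<800/(\theta^3k)$.

3) By 2), every cluster point is a zero, and $\rho^*$ tends to $0$. Thus $d_X(x_k,x_{k+1})\to0$. In a compact metric space, a sequence with this property has a connected set of cluster points \cite{asic-adamovic}.

4) After $\lceil800\,\theta^{-3}\delta^{-2}\rceil$ steps we have $\epsilon_k<\delta$, and so $\sigma(x_k)\geq\delta$ from then on. By (\ref{EqDecrease}), each further step multiplies $\epsilon_k$ by at most $\exp(-\theta\delta/80)$. Since $\log(6/\delta)\leq2/\delta$, we have $\epsilon_k\leq\delta^2/6$ after $\lceil160\,\theta^{-1}\delta^{-2}\rceil$ further steps. Let $k_0$ be the total number of steps so far.

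For $k\geq k_0$ we have $1/a\leq\epsilon_k/\delta\leq\sqrt{\epsilon_k}/2$, and hence $\rho^*=1/a$. By (\ref{EqTaylor}), the full Newton step gives
$$\|s(R_{x_k}(\rho^*e))\|\leq3\epsilon_k^2/\delta^2\leq\epsilon_k/2.$$
For $\rho=\rho^*$, the right hand side of (\ref{EqArmijo}) is at least $3\epsilon_k^2/8$. So $\rho^*$ is accepted, and $\epsilon_{k+1}\leq3\epsilon_k^2/\delta^2$. The numbers $y_k=3\epsilon_k/\delta^2$ then satisfy $y_{k_0}\leq1/2$ and $y_{k+1}\leq y_k^2$, which gives the second inequality.
\end{proof}

Theorem \ref{TheoremA} follows from Proposition \ref{PropositionKahler} and Theorem \ref{TheoremRandom} with $r=\infty$. Theorems \ref{TheoremB} and \ref{TheoremC} follow from Proposition \ref{PropositionPolynomial}, together with Theorems \ref{TheoremRandom} and \ref{TheoremBacktracking} respectively.

\subsection{Some examples}

We first show that Sumi's theorem does not extend to the flat space $\C^2$. For $(c_1,c_2)\in\C^2$, consider
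\begin{equation}\label{EqSeptic}
F_1=z^7+w^6-c_1,\qquad F_2=w^7+z^6-c_2.
\end{equation}
This system has no zero at infinity. By the theorems of Sard and B\'ezout, for almost all $(c_1,c_2)$ it has $49$ zeros, all non-degenerate. Theorems \ref{TheoremA}, \ref{TheoremB} and \ref{TheoremC} then apply to its homogenisation.

\begin{proposition}\label{PropositionFlat}
For each $(c_1,c_2)$ there is $K>2$ with the following property. Let $|w_0|>K$ and $M=|z_0|>|w_0|^2$. If
$$500M^{-2^k}\leq|\lambda_k|\leq2\qquad\text{for all }k,$$
then the iteration (\ref{EqFlat}) for the system (\ref{EqSeptic}) satisfies $\max\{|z_k|,|w_k|\}\geq M^{2^k}$ for all $k$.
\end{proposition}

\begin{proof}
Let $V=\{|w|>K,\ |z|>|w|^2\}$, and let $V'$ be obtained from $V$ by exchanging $z$ and $w$. We have
$$DF^{-1}F=\frac{(7w^6F_1-6w^5F_2,\ \ 7z^6F_2-6z^5F_1)}{49z^6w^6-36z^5w^5}.$$
Uniformly on $V$, as $K\to\infty$, we have $F_1=z^7(1+o(1))$ and $F_2=z^6(1+o(1))$. Therefore
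$$DF^{-1}F=\Big(\frac z7(1+o(1)),\ \frac{z^6}{49w^6}(1+o(1))\Big).$$
For large $K$, the first component has modulus at most $|z|/4$, and the second has modulus at least $|z|^3/100$. If $500/|z|\leq|\lambda|\leq2$, then the next point $(z',w')$ satisfies
$$K<|z|/2\leq|z'|\leq3|z|/2,\qquad|w'|\geq5|z|^2-|w|\geq4|z|^2>|z'|^2.$$
So $(z',w')\in V'$, and the modulus of the larger coordinate has been at least squared. The same estimates hold with $V$ and $V'$ exchanged, and we conclude by induction.
\end{proof}

Thus, if the $\lambda_k$ lie in a disc $|\lambda-1|\leq r<1$, there is a non-empty open set of initial points from which every sequence diverges. If they are uniform in the disc $|\lambda-1|<1$ or in the interval $(0,2)$, then divergence has probability at least $1-500\sum_kM^{-2^k}\geq1-1000/M$.

{\bf Example 1 (Curvature is needed for the line search).} The system $F=(z-w^2,1+z^2)$ has four non-degenerate zeros in $\C^2$. At the origin, the only Newton directions are along the $w$-axis, where $\|F(0,t)\|^2=1+|t|^4$. So even an exact complex line search cannot leave the origin. On $\PP^2$, the corresponding function is $(1+|t|^4)/(1+|t|^2)^2$, which has a strict local maximum at $t=0$.

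{\bf Example 2 (Complex steps are needed).} For $F=z_0^2+z_1^2$ on $\PP^1$, a real initial point and real step sizes give a real sequence. It stays away from the zeros.

{\bf Example 3 (The exponent $1/2$ is optimal).} Let $F=(z_1^2,\ldots,z_n^2)$ in the variables $z_0,\ldots,z_n$. The maximum of $\|F\|$ on the unit sphere is $1$. If only the coordinates $z_1,\ldots,z_j$ of $x$ can be non-zero, where $j<n$, then the $z_{j+1}$-axis gives a Newton pair at $x$ with $a=0$. Start on the $z_1$-axis and always choose these pairs. For $k<n$, the unit vector $x_k$ is supported on $z_1,\ldots,z_{k+1}$. By the Cauchy--Schwarz inequality, $\|F(x_k)\|\geq(k+1)^{-1/2}$, whatever the step sizes are. So for equal degrees, and with arbitrary Newton pairs permitted, the bound in Theorem \ref{TheoremC} is sharp up to the constant.

\subsection{An application to finding eigenvectors of an arbitrary square matrix}

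Let $A$ be a complex matrix of size $n+1$. For a unit vector $x$, put $\mu(x)=\langle Ax,x\rangle$, and let $P$ be the orthogonal projection onto $x^\perp$. The formula
$$s(x)=Ax-\mu(x)x$$
defines a holomorphic vector field on $\PP^n$, whose zeros are the eigenvectors of $A$. Its derivative is $\nabla_es=P(A-\mu(x))e$. A zero is non-degenerate exactly when its eigenvalue is algebraically simple.

The Newton vector satisfies $(A-\mu(x))(x+v)\in\C x$. So with $R_x(u)=[x+u]$, Newton's method for $s$ is the Rayleigh quotient iteration $x\mapsto[(A-\mu(x))^{-1}x]$. For real symmetric $A$, the field $s$ is the gradient used in the experiments on spheres in \cite{truong}. For real non-symmetric matrices, Batterson and Smillie \cite{batterson-smillie} showed that the iteration can fail on open sets of matrices and real initial vectors. For the related shifted QR algorithm, a global linear rate is known, with shifts that depend on a bound for the condition number of the eigenvectors \cite{banks-etal}. The rate below is slower, but requires nothing of the matrix.

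\begin{theorem}
Let $A$ be any complex square matrix. Use the Fubini--Study metric and the retraction $R_x(u)=[x+u]$.

1) From every initial vector, Complex Backtracking Newton's method with $\theta=1$ satisfies
$$\|Ax_k-\mu(x_k)x_k\|\leq30\|A\|/\sqrt k.$$
If all eigenspaces are one-dimensional, then $\{x_k\}$ converges in $\PP^n$ to an eigenvector. If the eigenvalues are simple, then the rate of convergence is quadratic.

2) If the eigenvalues are simple, then from every initial vector, Riemannian Random Newton's method with any finite $r$ converges almost surely to an eigenvector.
\end{theorem}

\begin{proof}
We may assume that $A$ has operator norm $1$. Then $\|s\|\leq1$ and $\|\nabla_es\|\leq2$ for unit vectors $e\perp x$. Put $\nu=\langle Ae,x\rangle$, so that $|\nu|\leq1$. For $y=x+te$ we have
$$(A-\mu(x)-t\nu)y=s(x)+t\nabla_es-t^2\nu e.$$
On the other hand, $\|s([y])\|=\min_{z\in\C}\|(A-z)y\|/\|y\|$ and $\|y\|^2=1+|t|^2$. So (\ref{EqAdmissible}) holds with $\theta=1$, $q=-\nu e$ and $h=0$. Now apply Theorems \ref{TheoremRandom} and \ref{TheoremBacktracking}.
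\end{proof}

\subsection{Conclusions and open questions}

For a section of a positive bundle, the complex line spanned by a Newton direction always contains a definite set of better points, including at singular Jacobians. A random step finds this set with probability bounded below, and a backtracking search along three rays always finds such a point. This gives global convergence on $\PP^n$ in all dimensions, while the corresponding statements on $\C^2$ are false. The following problems remain open.

{\bf Question 1.} Does Theorem \ref{TheoremA} hold with real step sizes in $(0,2)$, for almost every system and almost every initial point?

{\bf Question 2.} Does Theorem \ref{TheoremB} hold for unequal degrees, without the factor $m(x)/m(x+v)$?

{\bf Question 3.} For a Gaussian random system, does Complex Backtracking Newton's method reach its quadratic phase after polynomially many steps on average? Part 4) of Theorem \ref{TheoremBacktracking} does not give this, because $\delta$ is governed by the worst point of $\PP^n$. A positive answer would solve Smale's 17th problem without a homotopy.

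{\bf Question 4.} Which semi-positive bundles can be allowed? The tangent bundle of a Grassmannian, which corresponds to computing invariant subspaces, is a natural first case.

\end{document}
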